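# Implicit Bias of Gradient Descent for Two-layer ReLU and Leaky ReLU Networks beyond Nearly-orthogonal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kou, Chen and Gu (2023) proved that gradient descent on nearly-orthogonal data drives the stable rank of a two-layer network to $1$ for leaky ReLU, and below an unspecified constant for ReLU. For $n$ Gaussian inputs, their assumption requires dimension $d\gtrsim n^2\log n$. We show that the bias persists in nearly linear dimension. For ReLU, $d\gtrsim n\log n$ suffices, provided the initialization is small and the learning rate is larger than theirs by a factor of order $\log n$. The result follows from a deterministic condition on the Gram matrix, under which this factor is necessary. For leaky ReLU with slope $\gamma$, the stable rank approaches $1+o(1)$ at every learning rate once $d\gg\gamma^{-2}n\log^2n$. On nearly-orthogonal data, we remove the restriction on the learning rate and show that the optimal ReLU constant is $2$. We also reduce the slope dependence of the data assumption from $\gamma^{-4}$ to the optimal $\gamma^{-1}$.

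## 1 Introduction

An overparameterized network can fit its training set in many ways, and the optimizer decides which fit is returned. A well-studied instance of this implicit bias is the preference for weight matrices of small stable rank, $\operatorname{sr}(W)=\|W\|_F^2/\|W\|_2^2$.

Frei et al. (2023) and Kou et al. (2023) established this preference for two-layer networks when $\|x_i\|^2\ge Cn\max_{k\ne i}|\langle x_i,x_k\rangle|$. Under that assumption, the update a sample makes to its own pre-activations outweighs the updates of all other samples together. Gaussian data satisfy it only when $d\gtrsim n^2\log n$, although their normalized Gram matrix is close to the identity as soon as $d\gg n$. This raises a question:

*How much orthogonality does the low-rank bias of gradient descent need, and how small is the resulting stable rank?*

Our contributions are the following.

- For ReLU networks, we replace near-orthogonality by a condition that Gaussian data meet when $d\gtrsim n\log n$. With a logarithmically larger learning rate, the loss is $\Theta(1/t)$ and the weights grow as $\Theta(\log t)$. The class-averaged stable rank is asymptotically bounded by a number close to $2$. At smaller learning rates, gradient descent can fail to fit data satisfying the same condition.
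- For leaky ReLU networks, a spectral condition alone forces the stable rank close to $1$, for every width, initialization and learning rate.
- On nearly-orthogonal data, we obtain the optimal constant and the optimal slope dependence, at every learning rate.

## 2 Related Work

**Implicit bias in neural networks.** Lyu and Li (2020) showed that a smoothed normalized margin increases along gradient flow on homogeneous networks, and along gradient descent when the network is smooth. Schechtman and Schreuder (2025) describe the limit directions of nonsmooth gradient descent, assuming that the normalized margin stays bounded away from zero. Hashimoto (2025) proves directional convergence for leaky ReLU networks when the data are nearly-orthogonal or all $\langle y_ix_i,y_kx_k\rangle$ are nonnegative. For ReLU regression, see Lai et al. (2026) on high-dimensional inputs and Town et al. (2026) on orthogonal inputs.

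**Large learning rates.** Wu et al. (2023) treat logistic regression with any constant learning rate. Cai et al. (2024) treat smooth two-layer networks, and Nguyen et al. (2026) a two-neuron ReLU model.

## 3 Preliminaries

**Notation.** We write $C,c>0$ for absolute constants that may change between occurrences. In hypotheses, $C$ is sufficiently large and $c$ is sufficiently small. Asymptotic notation in $t$ may hide all other parameters. The failure probability is $\delta\in(0,1)$.

**Two-layer network.** As in Kou et al. (2023), let
$$f(W,x)=F_{+1}(W,x)-F_{-1}(W,x),\qquad F_j(W,x)=\frac1m\sum_{r=1}^m\sigma(\langle w_{j,r},x\rangle).$$
Here $\sigma(z)=\max\{z,\gamma z\}$ with $\gamma\in[0,1)$ and $\sigma'(0)=1$, so ReLU is the case $\gamma=0$. The matrix $W_j\in\mathbb R^{m\times d}$ has rows $w_{j,r}$.

**Gradient descent.** Given $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, put
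$$z_{j,r,i}=\langle w_{j,r},x_i\rangle,\qquad q_i=y_if(W,x_i),\qquad \lambda_i=(1+e^{q_i})^{-1}.$$
Gradient descent on $L_S(W)=\frac1n\sum_i\log(1+e^{-q_i})$ is the iteration
$$w_{j,r}^{t+1}=w_{j,r}^t+\frac{\eta}{nm}\sum_i\lambda_i^t\,\sigma'(z_{j,r,i}^t)\,jy_ix_i .$$
Unless stated otherwise, $W^0$ has independent $\mathcal N(0,\sigma_0^2)$ entries.

**Training data.** The inputs are nonzero, and each label $j$ occurs $n_j\ge1$ times. Let $R_{\max}$ and $R_{\min}$ be the extreme input norms, $R=R_{\max}/R_{\min}$, and $p=\max_{i\ne k}|\langle x_i,x_k\rangle|$. Let $X$ have rows $x_i$ and $\widehat X$ have rows $x_i/\|x_i\|$. Define
$$\kappa=\max_i\sum_{k\ne i}\frac{|\langle x_i,x_k\rangle|}{\|x_k\|^2},\qquad \widehat E=\widehat X\widehat X^\top-I .$$
Then $\|\widehat E\|_2\le\kappa\le np/R_{\min}^2$; see Lemma A.2. For standard Gaussian inputs with $d\gg n$, these three quantities have orders $\sqrt{n/d}$, $n/\sqrt d$ and $n\sqrt{\log n/d}$.

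## 4 Main Results

We begin with the setting of Kou et al. (2023).

**Theorem 4.1 (Nearly-orthogonal Data).** Let $\eta>0$ be arbitrary and $\sigma_0\le(CR_{\max}\sqrt{\log(mn/\delta)})^{-1}$. Assume one of the following:

- (a) $R^2\kappa\le c$ and $m\ge C\log(n/\delta)$;
- (b) $\gamma>0$ and $R^2\kappa\le c\gamma^2$.

With probability at least $1-\delta$, the following hold for both $j\in\{\pm1\}$.

- The norms $\|W_j^t\|_F$ and $\|W_j^t\|_2$ are $\Theta(\log t)$. If $\gamma>0$, so is every $\|w^t_{j,r}\|$.
- Every margin satisfies $q_i^t=\log t+O(1)$. Hence $L_S(W^t)=\Theta(1/t)$, and differences of normalized margins tend to zero.
- In case (a),
$$\limsup_{t\to\infty}\operatorname{sr}(W_j^t)\le\frac{2}{(1-\kappa)^2\big(1-\sqrt{2\log(8n/\delta)/m}\big)} .$$
- If $\gamma>0$ and $R^2\kappa\le c\gamma$, then $\operatorname{sr}(W_j^t)=1+O(1/\log^2t)$.

The next two theorems allow $\kappa$ to be large.

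**Theorem 4.2 (Leaky ReLU Networks).** Let $\gamma>0$, and suppose that $\zeta:=\gamma^{-1}\|\widehat E\|_2\log_2(2n)\le1/3$. For every $m$, $W^0$ and $\eta>0$,
$$\limsup_{t\to\infty}\operatorname{sr}(W_j^t)\le1+3\zeta^2,\qquad j\in\{\pm1\}.$$

**Condition 4.3.** Both classes have $n_j\ge n/4$, and for some $R_0>0$ the matrix $E=XX^\top/R_0^2-I$ satisfies
$$\|E\|_2\le\varepsilon,\qquad \|Ey\|_\infty\le\varepsilon .$$
We call $\alpha=\eta R_0^2/(nm)$ the normalized learning rate.

**Theorem 4.4 (ReLU Networks).** Let $\gamma=0$, and let Condition 4.3 hold with $0<\varepsilon\le c$. Suppose that
$$m\ge\frac{C\log(n/\delta)}{\varepsilon^2},\qquad \alpha\ge\frac{C\log(n/\varepsilon)}{\varepsilon},\qquad \sigma_0\le\frac{\varepsilon}{CR_0\sqrt{n\log(mn/\delta)}} .$$
With probability at least $1-\delta$, the following hold.

- The norms $\|W_j^t\|_F$ and $\|W_j^t\|_2$ are $\Theta(\log t)$ for both $j$.
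- $\min_iq_i^t=\log t+O(1)$ and $L_S(W^t)=\Theta(1/t)$.
- The stable ranks satisfy
$$\limsup_{t\to\infty}\sum_{j=\pm1}\frac{n_j}{n}\operatorname{sr}(W_j^t)\le2+C\varepsilon\log(1/\varepsilon).$$
In particular, each is asymptotically at most $5+C\varepsilon\log(1/\varepsilon)$.

**Corollary 4.5 (Gaussian Data).** Fix labels with $n_j\ge n/4$. Let $x_i=y_iv+\xi_i$, where $v\in\mathbb R^d$ is fixed and the $\xi_i\sim\mathcal N(0,I_d)$ are independent. Suppose that
$$d\ge C\varepsilon^{-2}n\log(n/\delta),\qquad n\|v\|^2\le c\varepsilon d,\qquad \varepsilon\le c .$$
With probability at least $1-\delta$, Condition 4.3 holds with $R_0^2=d$, so Theorem 4.4 applies.

Three features of these results cannot be improved.

**Proposition 4.6 (Sharpness).**

1. *The constant $2$.* Take $\gamma=0$ and orthonormal inputs with $n_{+1}=n_{-1}$ in Theorem 4.1(a). As $n\to\infty$ and $m/\log n\to\infty$, we have $\lim_t\operatorname{sr}(W_j^t)=2+o(1)$ with probability at least $1-\delta-o(1)$.
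2. *The slope dependence.* Whenever $300\gamma\le\kappa\le c$, there is a dataset with this $\kappa$ and $R=1$ such that, in the setting of Theorem 4.1(a), $\liminf_t\operatorname{sr}(W_{+1}^t)>1$ with probability at least $1-\delta-2(3/4)^m$.
3. *The learning rate.* Fix $\varepsilon\in(0,c]$ and $\delta$, and let $\gamma=0$. For every large odd $n$, there are data satisfying Condition 4.3 with the following property. If $m\le\exp(n^{1/4})$, $0<\alpha\le\frac14\log n$ and $\sigma_0>0$ is small enough, then with probability at least $1-\delta$ some sample has margin at most $0$ for all $t\ge2$.

**Remark 4.7.** Theorem 4.4 uses a larger learning rate than Kou et al. (2023), who take $\alpha\le c$, and a stricter bound on $\sigma_0$. It does not assert that all normalized margins agree. For fixed $\varepsilon$, Proposition 4.6 shows that $\log n$ is the correct order of the threshold for $\alpha$ under Condition 4.3.

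**Comparison with previous work.** For ReLU, Kou et al. (2023) assume $R_{\min}^2\ge CR^2np$ and bound the stable rank by an unspecified constant. They compute the value $2$ only for exactly orthogonal inputs. Theorem 4.1 shows that this example is asymptotically the worst case. Corollary 4.5 lowers the Gaussian dimension requirement from $n^2\log n$ to $n\log n$.

For leaky ReLU, they assume $R_{\min}^2\ge C\gamma^{-4}R^2np$ and obtain the rate $O(1/\log t)$. The near-orthogonality conditions of Frei et al. (2023) for gradient flow and of Hashimoto (2025) for gradient descent scale as $\gamma^{-3}$. Theorem 4.1 needs $\gamma^{-1}$ at logarithmic width and $\gamma^{-2}$ at any width. Those two papers also identify the limit direction, which we do not study.

## 5 Overview of Proof Techniques

This section states the key lemmas. All proofs are in the appendices.

### 5.1 Analysis of the Coefficients at Any Learning Rate

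We use the data-correlated decomposition of Kou et al. (2023), which builds on Cao et al. (2022). Define
$$\mu_i^t=\frac{\eta\|x_i\|^2}{nm}\lambda_i^t,\qquad\Lambda_i^t=\sum_{s<t}\mu_i^s,\qquad\rho_{j,r,i}^t=jy_i\sum_{s<t}\mu_i^s\sigma'(z_{j,r,i}^s).$$
Thus $|\rho_{j,r,i}^t|$ is nondecreasing and lies in $[\gamma\Lambda_i^t,\Lambda_i^t]$. Let $U_j^t$ have rows $u_{j,r}^t=(\rho_{j,r,i}^t/\|x_i\|)_i$. Then
$$W_j^t=W_j^0+U_j^t\widehat X,\qquad z^t_{j,r,i}=z^0_{j,r,i}+\rho^t_{j,r,i}+h^t_{j,r,i},\qquad h^t_{j,r,i}:=\|x_i\|(\widehat Eu_{j,r}^t)_i, \tag{1}$$
and $|h_{j,r,i}^t|\le\kappa\max_k\Lambda_k^t$. Put
$$\beta=\max_{j,r,i}|z^0_{j,r,i}|,\qquad S_i=\{r:z^0_{y_i,r,i}\ge0\},\qquad p_0=\min_i|S_i|/m.$$
The following version of their automatic balance lemma holds for all $\eta$.

**Lemma 5.1.** Suppose $\beta\le1$. In case (a) of Theorem 4.1, suppose $p_0\ge0.4$ and set $\phi=0.4$. In case (b), set $\phi=\gamma$. Let $A=120R^2/\phi$. Then $\Lambda_k^t\le A\Lambda_i^t$ for all $i,k,t$. Moreover, $z_{y_i,r,i}^t\ge0$ for all $r\in S_i$ and all $t$.

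### 5.2 Analysis of Activation Errors

When $\kappa$ is large, individual entries of $h$ can be large. For leaky ReLU, it suffices to control each entry at the last time its activation is wrong. These times differ between samples, so we use a classical maximal inequality of Rademacher–Menshov type; compare Kwapień and Pełczyński (1970).

**Lemma 5.2.** Let $0=u^0,u^1,\dots,u^t\in\mathbb R^n$ be monotone in each coordinate. For every $H\in\mathbb R^{n\times n}$ and $s_1,\dots,s_n\in\{0,\dots,t\}$,
$$\Big(\sum_i(Hu^{s_i})_i^2\Big)^{1/2}\le\log_2(2n)\,\|H\|_2\,\|u^t\| .$$

### 5.3 Analysis of the Margin without Smoothness

For Theorem 4.4 we do not track activations after the first step. We show that this step produces a good normalized margin, that almost none of it is lost later, and that a good margin forces a small stable rank. Frei et al. (2023) and Hashimoto (2025) also exploit a first step that dominates the initialization.

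Our margin argument follows Lyu and Li (2020), but their discrete analysis needs smoothness. We replace it by an inequality over blocks of steps. Its proof averages convexity inequalities against a kernel, in the spirit of the multipliers of Zames and Falb (1968).

**Lemma 5.3.** Let $\mathcal A,\mathcal B$ be subspaces of a Euclidean space with $|\langle A,B\rangle|\le\frac12\|A\|\|B\|$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Let $P,Q$ be convex and $G$-Lipschitz. For $0\le t<T$, suppose that
$$W_{t+1}=W_t+A_t-B_t,$$
where $A_t\in\mathcal A$ and $B_t\in\mathcal B$ have norm at most $G$ and lie within $\xi G$ of subgradients of $P$ and $Q$ at $W_t$, respectively. Then for every $\theta\in(0,1/4]$,
$$(P-Q)(W_T)-(P-Q)(W_0)\ge(1-4\theta)\frac{\|W_T-W_0\|^2}{T}-G^2T\big(4\xi+28T^{-\theta/2}\big).$$

The constants do not depend on the dimension. We apply the lemma with $\theta$ tending to zero, so that the relative errors are summable over the whole trajectory.

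## 6 Conclusion and Future Work

The low-rank bias of gradient descent holds in nearly linear dimension, and on nearly-orthogonal data its sharp ReLU constant is $2$. Two questions remain open. The obstruction in Proposition 4.6 is a constructed dataset, so small learning rates may still succeed for ReLU on Gaussian data with $n\log n\ll d\ll n^2$. We also do not know whether the bound in Theorem 4.4 holds for each class separately.

## A Preliminary Lemmas

**Lemma A.1.** With probability at least $1-\delta/2$,
$$\beta\le\sigma_0R_{\max}\sqrt{2\log(16mn/\delta)},\qquad\max_i\Big|\frac{|S_i|}{m}-\frac12\Big|\le\sqrt{\frac{\log(8n/\delta)}{2m}} .$$

*Proof.* Apply the Gaussian tail bound to the $2mn$ pre-activations and Hoeffding's inequality to each $|S_i|$, then take a union bound. ∎

**Lemma A.2.** Let $|\widehat E|$ be the entrywise absolute value of $\widehat E$. Then $\|\widehat E\|_2\le\||\widehat E|\|_2\le\kappa$.

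*Proof.* The first inequality holds for any matrix. The symmetric matrix $|\widehat E|$ is similar to the matrix with entries $\|x_i\||\widehat E_{ik}|/\|x_k\|$, whose row sums are at most $\kappa$. ∎

**Proof of Corollary 4.5.** Let $\Xi$ have rows $\xi_i$. Then
$$dE=(\Xi\Xi^\top-dI)+\big[\|v\|^2yy^\top+y(\Xi v)^\top+(\Xi v)y^\top\big].$$
The following estimates hold together with probability at least $1-\delta$.

First, $\|\Xi\Xi^\top-dI\|_2\le C\sqrt{d(n+\log(1/\delta))}$ by Vershynin (2018, Theorem 4.6.1). Second, the $i$-th entry of $(\Xi\Xi^\top-dI)y$ is
$$y_i(\|\xi_i\|^2-d)+\Big\langle\xi_i,\sum_{k\ne i}y_k\xi_k\Big\rangle .$$
Conditioning on $\xi_i$ bounds its absolute value by $C\sqrt{nd\log(n/\delta)}$. Third, every entry of the bracketed matrix has absolute value at most $2\|v\|^2+C\log(n/\delta)$. That matrix contributes at most $n$ times this amount to either required norm. The hypotheses now give Condition 4.3. ∎

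## B Coefficient Analysis on Nearly-orthogonal Data

**Proof of Lemma 5.1.** For small $c$ we have $\kappa A\le\phi/4$. The balance inequality is trivial at time $0$. Suppose it holds through time $t$, so that $|h_{j,r,i}^s|\le\phi\Lambda_i^s/4$ for $s\le t$. For $r\in S_i$, induction on $s$ in (1) gives $\rho_{y_i,r,i}^s=\Lambda_i^s$ and $z_{y_i,r,i}^s\ge0$ for all $s\le t$.

In both cases, the average of $\rho_{y_i,r,i}^t$ over $r$ therefore lies in $[\phi\Lambda_i^t,\Lambda_i^t]$. Also $-\sigma(\rho^t_{-y_i,r,i})\in[0,\Lambda_i^t]$. Since $\sigma$ is $1$-Lipschitz,
$$\tfrac\phi2\Lambda_i^t-2\le q_i^t\le3\Lambda_i^t+2. \tag{2}$$

If $\Lambda_k^t\ge6\Lambda_i^t/\phi$, then (2) gives $\lambda_k^t\le e^{2-3\Lambda_i^t}\le2e^4\lambda_i^t$. Hence $\mu_k^t\le A\mu_i^t$, and the inequality persists.

Otherwise $\Lambda_i^t>0$, so $t\ge1$. Since $\lambda_i^0\ge1/9$, we have $\mu_k^t\le9R^2\mu_i^0\le9R^2\Lambda_i^t$. Thus $\Lambda_k^{t+1}\le(6/\phi+9R^2)\Lambda_i^t\le A\Lambda_i^{t+1}$. ∎

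**Proof of Theorem 4.1.** We work on the event of Lemma A.1, where Lemma 5.1 and (2) apply. If $\Lambda_i^t$ were bounded, (2) would bound $\mu_i^t$ away from zero, a contradiction. Hence $\Lambda_i^t\to\infty$, $q_i^t\to\infty$ and $\mu_i^t\to0$.

*Activation pattern.* If $\gamma>0$ and $R^2\kappa\le c\gamma$, then $\kappa A\le\gamma/4$ in both cases. By (1),
$$jy_iz_{j,r,i}^t\ge\tfrac34\gamma\Lambda_i^t-1\to\infty. \tag{3}$$
This covers case (b). In both cases, for large $t$, at least $0.4m$ neurons of class $y_i$ are therefore active on $x_i$.

*Margins and loss.* We use a loss-ratio argument, as do Frei et al. (2023) and Kou et al. (2023). Let $\mu_*=\max_k\mu_k^t$, and let $\Delta$ denote a one-step change. The change in $\rho_{j,r,i}$ never decreases $q_i$, and $|\Delta h_{j,r,i}|\le\kappa\mu_*$. For large $t$, this gives
$$0.4\mu_i^t-2\kappa\mu_*\le\Delta q_i\le2\mu_i^t+2\kappa\mu_*,\qquad\Delta\log\mu_i=-\Delta q_i+o(\mu_*). \tag{4}$$

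Let $D_t=\log(\max_k\mu_k^t/\min_k\mu_k^t)$, so $\Delta D=o(1)$. Suppose $D_t\ge\log10$, and let $k$ and $i$ attain the maximum and minimum at time $t+1$. Then $\mu_k^t\ge(1-o(1))\mu_*$ and $\mu_i^t\le(0.1+o(1))\mu_*$. By (4),
$$D_{t+1}\le D_t-(0.2-4\kappa-o(1))\mu_* .$$
Since $\sum_t\mu_*=\infty$, we obtain $\limsup D_t\le\log10$.

Now (4) gives $\Delta(1/\mu_i)\in[0.3,3]$ for large $t$. Hence $\mu_i^t=\Theta(1/t)$, $q_i^t=\log t+O(1)$ and $\Lambda_i^t=\Theta(\log t)$. The singular values of $\widehat X$ lie in $[\sqrt{1-\kappa},\sqrt{1+\kappa}]$, so (1) and the coefficient bounds give the norm claims.

*Stable rank one.* When (3) holds, all rows of $W_j$ eventually receive identical updates. Then $W_j^t$ is a fixed matrix plus a matrix of rank one. Its top singular value is $\Theta(\log t)$ and the others are $O(1)$, which proves the last claim.

*Stable rank two.* Assume (a). Write $U=U_j^t$, with rows $u_r$ and mean row $\bar u$.

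If $y_i=j$, the entries of column $i$ lie in $[0,\Lambda_i^t/\|x_i\|]$ and have mean at least $p_0\Lambda_i^t/\|x_i\|$. Therefore $\sum_ru_{r,i}^2\le m\bar u_i^2/p_0$.

If $y_i=-j$, the excess $|\rho_{j,r,i}|-\gamma\Lambda_i$ grows only at times $s$ with $z_{j,r,i}^s\ge0$. At such a time, $|\rho_{j,r,i}^s|\le\beta+|h_{j,r,i}^s|$. Use the last such $s<t$, if there is one, and the monotonicity of all $|\rho|$. This gives
$$\big|u_{r,i}+\gamma\Lambda_i^t/\|x_i\|\big|\le O(1)+\sum_k|\widehat E_{ik}||u_{r,k}| .$$
The mean minimizes squared deviations, so Lemma A.2 yields
$$\sum_{i:y_i=-j}\sum_r(u_{r,i}-\bar u_i)^2\le(\kappa\|U\|_F+O(1))^2 .$$

Adding the two groups of columns gives
$$(1-\kappa^2-o(1))\|U\|_F^2\le m\|\bar u\|^2/p_0\le\|U\|_2^2/p_0 .$$
Passing from $U$ to $W_j^t$ multiplies the stable rank by at most $\frac{1+\kappa}{1-\kappa}+o(1)$. Thus $\limsup\operatorname{sr}(W_j^t)\le(1-\kappa)^{-2}p_0^{-1}$, and Lemma A.1 bounds $p_0$. ∎

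## C Stable Rank of Leaky ReLU Networks

**Proof of Theorem 4.2.** If every $\Lambda_i^t$ were bounded, then $W^t$ would be bounded and every $\mu_i^t$ would be bounded away from zero, which is impossible. Since $|\rho_{j,r,i}|\ge\gamma\Lambda_i$, we get $\|U_j^t\|_F\to\infty$.

Fix $j$. Let $g_i=1$ if $y_i=j$ and $g_i=\gamma$ otherwise. Put $u_i^*=jy_ig_i\Lambda_i^t/\|x_i\|$, which does not depend on the neuron.

Fix $r$, and call time $s$ *wrong* for $i$ if $\sigma'(z_{j,r,i}^s)\ne g_i$. At a wrong time $jy_iz^s_{j,r,i}\le0$, so (1) gives $\gamma\Lambda_i^s\le\beta+|h_{j,r,i}^s|$. Let $s_i$ be the last wrong time before $t$, or $0$ if there is none. Then
$$|u_{j,r,i}^t-u_i^*|\le\Lambda_i^{s_i+1}/\|x_i\|\le O(1)+\gamma^{-1}\big|(\widehat Eu_{j,r}^{s_i})_i\big| .$$
Applying Lemma 5.2 to each neuron gives $\|U_j^t-\mathbf 1u^{*\top}\|_F\le(\zeta+o(1))\|U_j^t\|_F$.

Since $\|\widehat E\|_2\le1/3$, the condition number of $\widehat X$ is at most $\sqrt2$. So $W_j^t$ is within Frobenius distance $(\sqrt2\zeta+o(1))\|W_j^t\|_F$ of a rank-one matrix. By the Eckart–Young theorem, $\limsup\operatorname{sr}(W_j^t)\le(1-2\zeta^2)^{-1}\le1+3\zeta^2$. ∎

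## D Margin, Loss and Stable Rank of ReLU Networks

Assume the hypotheses of Theorem 4.4. Replace $x_i$ by $x_i/R_0$ and $W$ by $R_0W$, so that $XX^\top=I+E$ and the update has coefficient $\alpha$. The component of $W^t$ orthogonal to the inputs is constant and affects no pre-activation. We discard it, which is harmless because the norms will be shown to diverge.

Use the inner product $\langle W,W'\rangle=\frac1m\sum_{j,r}\langle w_{j,r},w'_{j,r}\rangle$. For arrays indexed by $(j,r,i)$, put $|z|^2=\frac1m\sum z_{j,r,i}^2$. Then
$$(1-\varepsilon)\|W\|^2\le|z|^2\le(1+\varepsilon)\|W\|^2 . \tag{5}$$
Write $w^t_{j,r}=w^0_{j,r}+X^\top a^t_{j,r}$, so that $z^t_{j,r}=z^0_{j,r}+a^t_{j,r}+Ea^t_{j,r}$ and $jy_ia^t_{j,r,i}\ge0$. We track three quantities:
$$\tau=-\log\sum_ie^{-q_i},\qquad\nu=\|W\|,\qquad\psi=|\max(z,0)| .$$
Note that $\tau\le\min_iq_i\le\tau+\log n$, and that each $q_i$ is $2$-Lipschitz in $W$.

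**Lemma D.1 (First step).** With probability at least $1-\delta$, the values at $t=1$ satisfy
$$\tau\ge(1-C\varepsilon)\alpha/4,\qquad\psi/\tau\le(1+C\varepsilon)\sqrt{2n},\qquad\nu/\tau\le C\sqrt n .$$

*Proof.* By Lemma A.1, we may assume $\beta\le\varepsilon/\sqrt n$ and $||S_i|/m-1/2|\le\varepsilon$. In particular, $|\lambda_i^0-1/2|\le\beta$.

Fix $(j,r)$ and write $g_k=\mathbf 1\{z^0_{j,r,k}\ge0\}$. Then $a_{j,r,k}^1=\alpha jy_k\lambda_k^0g_k$, and
$$\frac{j}{\alpha}(Ea_{j,r}^1)_i=\frac{(Ey)_i}{4}+\frac12\sum_kE_{ik}y_k\big(g_k-\tfrac12\big)+\sum_kE_{ik}y_k\big(\lambda_k^0-\tfrac12\big)g_k .$$
The first term has absolute value at most $\varepsilon$. So does the third, because every row of $E$ has Euclidean norm at most $\varepsilon$.

The middle sum has sub-Gaussian norm at most $C\varepsilon$. To see this, note that $z_{j,r}^0$ is distributed as a positive multiple of $Y+BY'$. Here $Y,Y'$ are independent standard Gaussian vectors and $B=((E+\varepsilon I)/(1-\varepsilon))^{1/2}$ has norm at most $1$. Given $Y'$, the $g_k$ are independent, so Hoeffding's inequality applies. The conditional mean is a centered $\varepsilon$-Lipschitz function of $Y'$, so Gaussian concentration applies to it.

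These sums are independent across $r$. Hence, with probability at least $1-\delta/2$,
$$\frac1m\sum_r|(Ea_{j,r}^1)_i|\le C\varepsilon\alpha\qquad\text{for all }i,j.$$
It follows that $q_i^1\ge\alpha(1/2-\varepsilon)^2-2\beta-C\varepsilon\alpha$. Since $\log n\le\varepsilon\alpha$, this proves the bound on $\tau$.

Finally, $|a^1|\le\alpha\sqrt{2n}$, $|z^0|\le\beta\sqrt{2n}$ and $|\max(a^1,0)|\le\alpha(1/2+\varepsilon)^{3/2}\sqrt n$. These give $\psi\le(1+C\varepsilon)\alpha\sqrt{n/8}$ and $\nu\le C\alpha\sqrt n$. ∎

**Lemma D.2 (One block).** Let $M\ge1$. Suppose that at some iteration
$$\tau\ge C,\qquad\alpha\le e^{\tau/2},\qquad\nu\le M\tau,\qquad\theta:=8\log(M^2\tau)/\tau\le c .$$
Put $T=\lceil e^{\tau/4}\rceil$ and $b=T\alpha e^{-\tau}$. During the next $T$ steps, $W$ and all margins move by at most $Cb\le1$. Writing $\Delta$ for the change over these steps,
$$\Delta\tau\ge\frac{b}{2M^2},\qquad\|\Delta W\|\le(1+C\theta)\min\Big\{\nu,\frac{\psi}{\sqrt{1-\varepsilon}}\Big\}\,\Delta\log\tau . \tag{6}$$

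*Proof.* Quantities without a time index refer to the start of the block. Let $d_i=\alpha e^{-q_i}$, $D=\sum_id_i=b/T$ and $\xi=e^{-\tau/4}$. Then $b\le2\xi$.

While the margins have moved by at most $1$, each step has norm at most $2eD$. By induction, $W$ moves by at most $2eb$ and the margins by at most $4eb<1$. Therefore $|\alpha\lambda_i^s/d_i-1|\le C\xi$ at every step $s$ of the block.

*Gain in margin.* Let $P=\sum_id_iF_{y_i}(\cdot,x_i)$ and $Q=\sum_id_iF_{-y_i}(\cdot,x_i)$. Both are convex, and $P-Q=\sum_id_iq_i(\cdot)$.

Let $\mathcal A$ consist of the weights with $w_{j,r}\in\operatorname{span}\{x_i:y_i=j\}$ for all $j,r$. Define $\mathcal B$ in the same way with $y_i=-j$. For disjointly supported $u,v$,
$$|\langle X^\top u,X^\top v\rangle|=|u^\top Ev|\le\tfrac{\varepsilon}{1-\varepsilon}\|X^\top u\|\|X^\top v\| ,$$
so these subspaces satisfy the hypothesis of Lemma 5.3. Each step has the form $A_s-B_s$, where $A_s\in\mathcal A$ and $B_s\in\mathcal B$ lie within $C\xi D$ of subgradients of $P$ and $Q$.

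Both $\xi$ and $T^{-\theta/2}$ are at most $e^{-\theta\tau/8}=1/(M^2\tau)$. Lemma 5.3 with $G=6D$ therefore gives
$$\sum_id_i\Delta q_i\ge(1-4\theta)\frac{\|\Delta W\|^2}{T}-\frac{CTD^2}{M^2\tau}.$$
Moreover,
$$1-\Delta\tau\le e^{-\Delta\tau}=\sum_i\frac{d_i}{D}e^{-\Delta q_i}\le1-\sum_i\frac{d_i}{D}\Delta q_i+Cb^2 .$$
Combining the two bounds,
$$\Delta\tau\ge(1-4\theta)\frac{\|\Delta W\|^2}{b}-\frac{Cb}{M^2\tau}. \tag{7}$$

*Lower bound on the displacement.* Let $\widetilde W$ be the weights in the span of the inputs whose pre-activation array $\tilde z$ is either $z$ or $\max(z,0)$. For both choices, entrywise,
$$|\sigma'(z^s)\tilde z-\sigma(z^s)|\le|z-z^s| .$$
Hence
$$\langle W^{s+1}-W^s,\widetilde W\rangle\ge\sum_i\alpha\lambda_i^s(q_i^s-Cb)\ge(1-C\xi)D\tau .$$
By (5), one of the two choices has norm at most $\omega:=\min\{\nu,\psi/\sqrt{1-\varepsilon}\}\le M\tau$. Summing over the block gives
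$$\|\Delta W\|\ge(1-C\xi)\,b\tau/\omega\ge0.9\,b/M. \tag{8}$$

By (8) and $1/\tau\le\theta$, the last term in (7) is at most $C\theta\|\Delta W\|^2/b$. Thus $\Delta\tau\ge(1-C\theta)\|\Delta W\|^2/b$. Using (8) again gives both $\Delta\tau\ge b/(2M^2)$ and $\|\Delta W\|\le(1+C\theta)\,\omega\Delta\tau/\tau$. Finally, $\Delta\tau/\tau\le(1+1/\tau)\Delta\log\tau$ because $0<\Delta\tau\le1$. ∎

**Proof of Theorem 4.4.** Work on the event of Lemma D.1. Starting at $t_0=1$, apply Lemma D.2 to consecutive blocks. Let $t_k,\tau_k,\nu_k,\psi_k$ be the values at the start of block $k$.

Set $M=2\nu_0/\tau_0$, so $1\le M\le C\sqrt n$. The function $\theta(s)=8\log(M^2s)/s$ decreases for $s\ge e$. Since $\tau_0\ge\alpha/5$, the hypothesis on $\alpha$ gives $\alpha\le e^{\tau_0/2}$ and $\theta(\tau_0)\le\varepsilon$.

*Step 1: the normalized margin is almost monotone.* As long as Lemma D.2 applies, $\tau_k$ increases by at most $1$ per block. Also (6) gives $\Delta\log(\nu/\tau)\le C\theta(\tau_k)\Delta\log\tau$. For $l\le k$, it follows that
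$$\log\frac{\nu_k}{\tau_k}-\log\frac{\nu_l}{\tau_l}\le C\int_{\tau_0}^\infty\frac{\theta(s)}{s}\,ds\le C\varepsilon . \tag{9}$$
With $l=0$ and $\varepsilon$ small, this gives $\nu_k\le M\tau_k$. By induction, Lemma D.2 applies to every block.

*Step 2: the loss.* Over a block of length $T$, the quantity $e^\tau$ increases by an amount between $\alpha T/(2M^2)$ and $C\alpha T$. Hence $e^{\tau_k}=\Theta(t_k)$. Block $k$ has length $O(t_k^{1/4})$, and $\tau$ varies by at most $1$ within it. So $\tau=\log t+O(1)$ along the whole trajectory, which proves the second claim.

*Step 3: the Frobenius norm.* The first step creates large negative pre-activations, which contribute to $\nu$ but not to $\psi$. We use $\psi$ to discount them. By (5) and (6),
$$\Delta\psi\le\sqrt{1+\varepsilon}\,\|\Delta W\|\le(1+C\varepsilon)\psi\,\Delta\log\tau .$$
Therefore $\psi_k/\tau_k\le(\psi_0/\tau_0)(\tau_k/\tau_0)^{C\varepsilon}$.

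Let $l$ be the first index with $\tau_l\ge\tau_0/\varepsilon$, and put $\varepsilon'=\varepsilon\log(1/\varepsilon)$. For $k<l$ we have $\psi_k/\tau_k\le(1+C\varepsilon')\sqrt{2n}$, so (6) gives $\Delta\nu\le(1+C\varepsilon')\sqrt{2n}\,\Delta\tau$. Also $\nu_0\le C\sqrt n\,\tau_0\le C\varepsilon\sqrt n\,\tau_l$. Summing over $k<l$ gives $\nu_l/\tau_l\le(1+C\varepsilon')\sqrt{2n}$. By (9),
$$\limsup_{t\to\infty}\frac{\nu^2}{n\tau^2}\le2+C\varepsilon' . \tag{10}$$

*Step 4: the spectral norms.* Let $\bar a_j=\frac1m\sum_ra_{j,r}$. For $y_i=j$,
$$\tau\le F_j(W,x_i)\le\beta+\bar a_{j,i}+\frac1m\sum_r|(Ea_{j,r})_i| .$$
Taking the Euclidean norm over class $j$ gives $\sqrt{n_j}(\tau-\beta)\le\|\bar a_j\|+\varepsilon|a|$. For large $t$, (10) gives $|a|\le2\sqrt n\,\tau\le4\sqrt{n_j}\,\tau$.

The mean row of $W_j^t$ has norm at least $\sqrt{1-\varepsilon}\,\|\bar a_j\|-O(1)$. Consequently, for large $t$,
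$$\|W_j^t\|_2^2\ge(1-C\varepsilon)\,mn_j\tau^2 .$$
Together with (10), this proves the first claim. Since $\sum_j\|W_j^t\|_F^2=m\nu^2$, it also gives
$$\sum_j\frac{n_j}{n}\operatorname{sr}(W_j^t)\le(1+C\varepsilon)\frac{\nu^2}{n\tau^2}.$$
Now (10) proves the averaged bound. The bound for each class follows from $\operatorname{sr}\ge1$ and $n_j\ge n/4$. ∎

## E Sharpness

**Proof of Proposition 4.6.**

*Part 1.* This is the example of Kou et al. (2023), and we check it for arbitrary $\eta$. Here $h=0$, so initially inactive pairs keep zero coefficient, and the coefficients with $y_i=-j$ are bounded. Thus $q_i^t=|S_i|\Lambda_i^t/m+O(1)$, while Theorem 4.1 gives $q_i^t=\log t+O(1)$.

It follows that $U_j^t/\log t$ converges. The nonzero columns of the limit have entries $\mathbf 1\{r\in S_i\}\,m/|S_i|$, where $m/|S_i|=2+o(1)$ uniformly. The indicators form an $m\times n_j$ matrix of independent fair bits, with squared Frobenius norm $(1+o(1))mn_j/2$. Its centered version has spectral norm $O(\sqrt m+\sqrt n)$ with probability $1-o(1)$ (Vershynin, 2018, Theorem 4.4.5). Its own squared spectral norm is therefore $(1+o(1))mn_j/4$.

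*Part 2.* Take unit vectors $x_1,x_2$ with label $+1$ and inner product $-\kappa$. Add a unit vector orthogonal to both, with label $-1$. Lemma 5.1 holds with $A=300$.

A positive neuron in $S_1\setminus S_2$ stays active on $x_1$. By induction it stays inactive on $x_2$, since its pre-activation there equals $z^0+\gamma\Lambda_2^t-\kappa\Lambda_1^t<0$. The symmetric statement holds for $S_2\setminus S_1$. Both sets are nonempty with probability at least $1-2(3/4)^m$.

Then $U_{+1}^t$ has a $2\times2$ minor equal to $(1-\gamma^2)\Lambda_1^t\Lambda_2^t=\Theta(\log^2t)$. Its two largest singular values are therefore both $\Theta(\log t)$, and the same holds for $W^t_{+1}$.

*Part 3.* Write $n=2N+1$. For $1\le k\le2N$, let $x_k=e_k$, with label $+1$ exactly when $k\le N$. Put $\chi=\varepsilon/\sqrt{2N}$ and
$$x_0=\sqrt{1-\varepsilon^2}\,e_0-\chi\sum_{k\ge1}e_k,\qquad y_0=+1 .$$
With $R_0=1$ we have $\|E\|_2=\varepsilon$ and $\|Ey\|_\infty=\chi$, so Condition 4.3 holds.

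Fix a positive neuron, with coefficients $u_0,\dots,u_{2N}$. Its pre-activations are
$$z_k=z_k^0+u_k-\chi u_0\quad(k\ge1),\qquad z_0=z_0^0+u_0-\chi\sum_{k\ge1}u_k .$$
Let $I_\pm$ be the sets of $k\ge1$ with label $\pm1$ and $z_k^0\ge0$. For small $\sigma_0$, with probability at least $1-\delta$, we have $\beta\le\min\{1,\alpha\}/N$ and, for every positive neuron,
$$\big||I_\pm|-N/2\big|\le\Gamma:=\sqrt{N\log(8m/\delta)}=O(n^{5/8}).$$

As long as $0\le u_0\le2\alpha$, at each time $t\ge1$ the active samples among $k\ge1$ are exactly those in $I_+$. Indeed, $z_k\ge\alpha/4-2\chi\alpha>0$ on $I_+$, and $z_k\le\beta-\alpha/4<0$ on $I_-$. For the remaining $k$, inductively $u_k=0$ and $z_k\le z_k^0<0$. In particular, $\sum_{k\ge1}u_k^t$ is nondecreasing during this period, which includes $t=1,2$.

The first step gives $\sum_{k\ge1}u_k^1\ge-\alpha(\Gamma+1)$. For $1\le k\le N$ we have $q_k^1\le\alpha+\beta$, so $\lambda_k^1\ge e^{-\alpha}/6$. Using $e^{-\alpha}\ge n^{-1/4}$, for large $n$ we get
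$$\chi\sum_{k\ge1}u_k^2\ge\chi\alpha\Big(\frac{Ne^{-\alpha}}{24}-\Gamma-1\Big)\ge c\varepsilon n^{1/4}\alpha>3\alpha ,$$
where the superscript $2$ is the time index. Hence the neuron is inactive on $x_0$ at time $2$. By induction, $u_0$ never changes again and $z_0^t<0$ for all $t\ge2$. This holds for every positive neuron, so $f(W^t,x_0)\le0$. ∎

## F Auxiliary Lemmas

**Proof of Lemma 5.2.** Reorder the rows of $H$ so that $s_1\ge\dots\ge s_n$. By monotonicity, there are random variables $N_k\in\{0,\dots,n\}$ with $u_k^{s_i}=u_k^t\,\mathbb P(N_k\ge i)$. By convexity, it suffices to bound the spectral norm of $(H_{ik}\mathbf 1\{i\le N_k\})$ for fixed values of the $N_k$.

The binary expansion of $N_k$ splits $\{1,\dots,N_k\}$ into dyadic intervals, with at most one of each length. For a given length, the selected entries form submatrices of $H$ with disjoint rows and disjoint columns. Together they have norm at most $\|H\|_2$. There are at most $\log_2(2n)$ lengths. ∎

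**Proof of Lemma 5.3.** Set $A_t=B_t=0$ outside $0\le t<T$, and extend $W_t$ as a constant on either side. Let $V_t=A_t-B_t$, so $\|V_t\|\le2G$. Write $\Delta$ for the change from time $0$ to time $T$.

*The kernel.* Let $\varrho=1-T^{-1/2}$, and define $k_s$ by
$$k(x)=\sum_{s\ge0}k_sx^s=\Big(\frac{1-\varrho}{1-\varrho x}\Big)^\theta .$$
Since $k_{s+1}=k_s\varrho(s+\theta)/(s+1)$, the coefficients are nonnegative and nonincreasing. Moreover,
$$k_0=T^{-\theta/2},\qquad\sum_sk_s=1,\qquad\sum_ssk_s=k'(1)\le\sqrt T .$$
The weights $\omega_s=k_{s-1}-k_s\ge0$, for $s\ge1$, satisfy
$$\sum_{s>u}\omega_s=k_u,\qquad\sum_ss\,\omega_s=1,\qquad\sum_ss(s+1)\omega_s\le4\sqrt T .$$
Let $(\mathcal KV)_t=\sum_{u\ge0}k_uV_{t-u}$, an operator on square-summable sequences indexed by $\mathbb Z$.

*Forward differences for $P$.* Convexity gives
$$P(W_{t+s})-P(W_t)\ge\langle A_t,W_{t+s}-W_t\rangle-2\xi G^2s .$$
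Summed over $0\le t<T$, the left side equals $sP(W_T)-\sum_{t=0}^{s-1}P(W_t)$. This is at most $s\Delta P+G^2s(s+1)$. Multiplying by $\omega_s$ and summing over $s$ gives
$$\Delta P\ge\langle A,\mathcal K^*V\rangle-2\xi G^2T-4G^2\sqrt T . \tag{11}$$

*Backward differences for $Q$.* Convexity gives
$$Q(W_t)-Q(W_{t-s})\le\langle B_t,W_t-W_{t-s}\rangle+2\xi G^2s .$$
The sum of the left side over $0\le t<T$ is at least $s\Delta Q-G^2s(s+1)$. Also $\sum_s\omega_s(W_t-W_{t-s})=(\mathcal KV)_{t-1}$, which is within $4Gk_0$ of $(\mathcal KV)_t$. Therefore
$$\Delta Q\le\langle B,\mathcal KV\rangle+4G^2Tk_0+2\xi G^2T+4G^2\sqrt T . \tag{12}$$

*The cross term.* Split $\mathcal K=S+J$ into its symmetric and skew-symmetric parts. Then
$$\langle A,\mathcal K^*V\rangle-\langle B,\mathcal KV\rangle=\langle V,SV\rangle+2\langle A,JB\rangle . \tag{13}$$
On the unit circle, $1-\varrho x$ has positive real part, so $|\arg k(x)|\le\theta\pi/2$. Hence $|\operatorname{Im}k|\le2\theta\operatorname{Re}k$. The Fourier multipliers of $S$ and $J$ are $\operatorname{Re}k$ and $\mathrm i\operatorname{Im}k$. Thus $0\preceq S\preceq I$, and Plancherel's theorem gives
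$$|\langle A,JB\rangle|\le2\theta\,\|S^{1/2}A\|\,\|S^{1/2}B\| .$$

The operator $S^{1/2}$ acts only on the time index. So $S^{1/2}A$ takes values in $\mathcal A$ and $S^{1/2}B$ takes values in $\mathcal B$. The hypothesis on these subspaces yields
$$\|S^{1/2}A\|\,\|S^{1/2}B\|\le\|S^{1/2}(A-B)\|^2=\langle V,SV\rangle .$$
Hence (13) is at least $(1-4\theta)\langle V,SV\rangle$.

*The main term.* Let $Y_t=\Delta W/T$ for $0\le t<T$, and $Y_t=0$ otherwise. Then $\langle V,Y\rangle=\|Y\|^2=\|\Delta W\|^2/T$, and
$$\sum_t\|(SY)_t-Y_t\|\le4G\sum_uuk_u\le4G\sqrt T .$$
Since $0\preceq S\preceq I$,
$$\langle V,SV\rangle\ge2\langle V,SY\rangle-\langle Y,SY\rangle\ge\frac{\|\Delta W\|^2}{T}-16G^2\sqrt T .$$
Subtract (12) from (11), insert these bounds, and use $\sqrt T\le T^{1-\theta/2}$. ∎
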